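# Derandomizing bounded-rank decision trees and tree-like decision lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galesi identified the decision lists that correspond to rank-$k$ decision trees: the *tree-like* lists of rank $k$. We study what happens when the tree, or the list, is drawn at random and may err with probability $1/3$ on each input. For $k\ge2$ we show that a total boolean function of $n$ variables with randomized rank at most $k$ has deterministic rank $O(k^3\log k\,\log n)$, and we give an algorithm that builds the tree. For fixed $k$ the bound is optimal, since there is a function with randomized rank 2 and rank $\Omega(\log n)$. So the conjecture of Cornelissen, Mande and Patro that the two ranks are polynomially related is false, and it becomes true with exactly one factor $\log n$. For lists that are not tree-like the theorem fails exponentially: a randomized 3-decision list can compute a total function that needs terms of length $n^{1/4}$ in every deterministic list.

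## 1 Introduction

Decision lists were defined by Rivest [R], and the rank of a decision tree by Ehrenfeucht and Haussler [EH]. Blum [Bl] proved that a tree of rank $k$ can be written as a $k$-decision list, that is, a list whose terms have at most $k$ literals. Galesi [G] described the shape of the lists that arise, called them *tree-like*, and showed how to go back from a list to a tree. His description is syntactic. In this paper we show that it has a strong computational consequence: on total functions, randomness can be removed from tree-like lists at a small cost, and it cannot be removed from general lists.

For the depth of decision trees, the power of randomness is a classical subject. Nisan [N] proved that a total function of randomized depth $k$ has deterministic depth $O(k^3)$, and Kothari [K] has recently lowered the exponent to $2.943$. These proofs use certificate complexity, block sensitivity or degree, all of which can equal $n$ at rank 1. For rank, the earlier work is the following:

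- Cornelissen, Mande and Patro [CMP] defined randomized rank and separated it polynomially from rank. They conjectured that the two measures are polynomially related for all total functions.
- Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal [CDMRS] proved that a total function of randomized rank $k$ has rank $k^4(\log n)^{O(1)}$. Their argument passes through the size of the trees and loses several powers of $\log n$.

This left open whether $n$ has to appear at all and, if so, how. The question matters most for bounded rank, the case studied in [EH], [Bl] and [G]. We settle it. For total functions and error $1/3$, we show that

- randomized rank at most $k$, with $k\geq 2$, implies rank $O(k^3\log k\,\log n)$ (Theorem 2);
- a function of randomized rank 2 can need terms of length $\Omega(\log n)$ in every decision list, hence rank $\Omega(\log n)$, and it can need trees with $n^{\Omega(\log n)}$ leaves (Theorem 3);
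- a function computed by a randomized 3-decision list can need terms of length greater than $n^{1/4}$ in every decision list (Theorem 4).

Thus, for each fixed $k\ge 2$, the worst case at randomized rank $k$ is rank $\Theta(\log n)$ and size $n^{\Theta(\log n)}$. We do not determine the best exponent of $k$, which lies between 2 and 3.

The main step is an inequality in which $n$ does not occur (Theorem 1). Take two inputs with different values, on one of which the runs are short on average. Then two *independent* runs on these inputs read $\Omega(1/(k\log k))$ common variables in expectation. Related inequalities for fractional certificates appear in [KT] and [GJK], where the sensitivity of the function is used to discard small weights. Here the sensitivity may be $n$. We instead follow a path of product distributions from one input towards the other, and integrate a differential inequality along it.

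The tree is then built by multiplicative weights, in the tradition of [L]. Potentials driven by a fractional certificate were used for depth in [A] and [KKWY]. Our examples borrow the idea of a pointer to a cheaply verified witness from [ABB] and [ABK]. For depth, randomized complexity was separated from certificate complexity in [BK] and [AIK].

## 2 Preliminaries

### 2.1 Definitions

The variables are $v_1,\dots,v_n$, and inputs are vectors $x,y,z\in\{0,1\}^n$. We write $y^i$ for $y$ with its $i$-th bit changed. All functions $f:\{0,1\}^n\to\{0,1\}$ are total. An index $i$ is *sensitive* at $y$ if $f(y^i)\ne f(y)$.

A *term* is a conjunction of literals, and its *length* is their number. A *certificate* of $f$ is a satisfiable term on whose satisfying inputs $f$ is constant. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

### 2.2 Decision lists, decision trees and tree-like lists

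A *decision list* $(t_1,b_1),\dots,(t_{m-1},b_{m-1}),(1,b_m)$ outputs the bit attached to the first term satisfied by the input. Let $dl(f)$ be the least $k$ such that $f$ has a $k$-decision list. The first satisfiable term of a list for $f$ is a certificate. So $dl(f)$ is at least the length of a shortest certificate of $f$.

A *decision tree* is a constant, or a test of one variable with a subtree for each answer. It is *reduced* if no path tests a variable twice, and our trees are reduced unless we say otherwise. A tree *reads* $i$ on $x$ if $v_i$ is tested on the path followed by $x$.

A constant has *rank* 0. A tree whose subtrees have ranks $a$ and $b$ has rank $a\oplus b$, which is $a+1$ if $a=b$ and $\max(a,b)$ otherwise. Let $r(f)$ be the least rank, and $size(f)$ the least number of leaves, of a tree for $f$. Blum's theorem says that $dl(f)\le r(f)$.

*Tree-like lists* [G] are generated as follows. The list $(1,b)$ is tree-like and has rank 0. Let $L_1$ and $L_2=L_2',L_2''$ be tree-like, of ranks $a$ and $b$, with $L_2''$ not empty, and let $l$ be a literal. Prefix $l$ to the terms of $L_1$ and $\bar l$ to the terms of $L_2'$. Interleave these two lists, keeping the order of each and ending with the last item of the first, and append $L_2''$. The result is tree-like and has rank $a\oplus b$.

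By Theorems 1 and 2 of [G], each tree of rank $k$ is equivalent to a tree-like list of rank $k$, and conversely. We can therefore carry out the proofs on trees.

## 3 Randomized trees and lists

**Definition 3.1** *A randomized tree $\mathcal R$ is a finitely supported probability distribution on decision trees. It has rank at most $k$ if every tree in its support does. It computes $f$ if*
$$\Pr_{T\sim\mathcal R}[T(x)=f(x)]\ge 2/3\qquad\text{for every }x\in\{0,1\}^n.$$
*The randomized rank $rr(f)$ is the least $k$ for which such an $\mathcal R$ exists.*

This is the definition of [CMP]. Randomized $k$-decision lists and randomized tree-like lists are defined in the same way. By [G], $rr(f)$ is also the least rank of a randomized tree-like list for $f$. The error is *one-sided* if the output is never 1 when $f(x)=0$.

**Examples.** In both examples the input is a boolean matrix $(x_{a,c})$, and $e_c$ is the row whose only 1 is in column $c$.

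1. Let $h\ge2$. There are $6h$ rows, and one column for each set $J$ of $2h$ rows. The term $t_J$ says that every row outside $J$ equals $e_J$. Put $f_h=\bigvee_J t_J$.

   Choose a row uniformly and scan it up to its first 1. If there is none, output 0. If it is in column $J$, test the literals of $t_J$ until one fails or all hold, and output the value of $t_J$. Each of the two stages has rank 1, so the tree has rank at most 2.

   The output is 1 only if $f_h(x)=1$. If $t_J$ holds, every row outside $J$ leads to the output 1. Hence $rr(f_h)\le2$, with one-sided error.

2. Let $m=3^d$ with $d\ge1$. The rows are the $m$ points of $\mathbb F_3^d$, and the columns are the $(m-1)/2$ directions of lines. A column $c$ is *elected* if each line of direction $c$ contains at most one row different from $e_c$. Let $g_m(x)=1$ if some column is elected.

   The column $c$ fails to be elected exactly when some term $l\wedge l'$ of the following kind holds. The literals $l,l'$ belong to two different rows on a line of direction $c$, and each is false when its row equals $e_c$.

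   Choose a row $a$ uniformly. For each $c$ in turn, write all the items $(x_{a,c}\wedge l\wedge l',0)$ with $l\wedge l'$ of this kind, followed by $(x_{a,c},1)$. End with $(1,0)$. This 3-decision list outputs 1 exactly when row $a$ has a 1 and its first 1 is in an elected column. If $c$ is elected, at least two thirds of the rows equal $e_c$. So we have a randomized 3-decision list for $g_m$, with one-sided error.

For a randomized tree $\mathcal R$, put
$$p_i(x)=\Pr_{T\sim \mathcal R}[T\text{ reads }i\text{ on }x].$$
The following fact is standard.

**Lemma 3.1** *If $\mathcal R$ computes $f$ and $f(x)\ne f(y)$, then $\sum_{i:\,x_i\ne y_i}p_i(x)\ge1/3$. In particular $p_i(x)\ge1/3$ when $i$ is sensitive at $x$.*

**Proof.** With probability at least $1/3$ the tree is correct on both inputs. It then reads on $x$ some index at which they differ. □

## 4 Some remarks on rank

A *marking* of a tree selects one of the two edges leaving each internal node. A tree, reduced or not, has rank at most $k$ if and only if it has a marking with at most $k$ marked edges on each path from the root [CMP, Claim 3.3]. We collect some well-known consequences.

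**Lemma 4.1**

1. *Fixing variables, or removing repeated tests, does not increase the rank.*
2. *Running $j$ trees of rank at most $k$ one after the other, and skipping repeated tests, gives a tree of rank at most $jk$.*
3. *A reduced tree of rank at most $k$ has at most $(n+1)^k$ leaves.*
4. *On a uniformly random input, such a tree reads at most $2k$ variables on average.*

**Proof.** The operations in (1) replace a node by one of its subtrees, and add no marked edge to any path. In (2) the numbers of marked edges add up. For (3), a leaf is determined by the positions of the marked edges on its path, which has length at most $n$. For (4), each test takes the marked edge with probability $1/2$. So the expected number of tests is twice the expected number of marked edges taken. □

The next lemma says that a tree of small rank cannot read much of a noisy copy of $z$ while avoiding the noise. The bound depends on the total rate of the noise and not on $n$.

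**Lemma 4.2** *Fix an input $z$ and numbers $u_1,\dots,u_n\ge0$ with sum $U$. Let $y$ have independent bits with $\Pr[y_i=z_i]=e^{-u_i}$. For a tree $T$ put*
$$X_T(y)=\sum\{u_i:\ T\text{ reads }i\text{ on }y,\ \ y_i=z_i\}.$$
*If $T$ has rank at most $k$, then $\mathbb E\,e^{X_T(y)}\le(1+U)^k$.*

**Proof.** By induction on $T$. Write $Z(T)$ for the expectation.

**Basis:** If $T$ is a constant, then $Z(T)=1$.

**Step:** Let the root test $v_i$. Let $T'$ be the subtree for $y_i=z_i$, and let $T''$ be the other one. Put $V=U-u_i$ and $\beta=1-e^{-u_i}\le\min(1,u_i)$. The subtrees do not test $v_i$, so the inductive hypothesis applies to them with $V$ in place of $U$. Moreover
$$Z(T)=e^{-u_i}e^{u_i}Z(T')+\beta Z(T'')=Z(T')+\beta Z(T'').$$
Both subtrees have rank at most $k$, and one has rank at most $k-1$. If this is $T''$, then
$$Z(T)\le(1+V)^{k-1}(1+V+\beta).$$
If it is $T'$, then
$$Z(T)\le(1+V)^{k-1}(1+\beta+\beta V).$$
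In both cases the last factor is at most $1+V+u_i=1+U$. □

## 5 Main result

Throughout this section $k\ge2$, and
$$\alpha_k=\frac{10^{-5}}{k\ln k}.$$
We make no attempt to optimize constants.

### 5.1 Independent runs on inputs with different values overlap

**Theorem 1** *Let $\mathcal R$ have rank at most $k$ and compute the total function $f$. Let $x$ satisfy $\sum_ip_i(x)\le2k$. Then every $z$ with $f(z)\ne f(x)$ satisfies*
$$\sum_ip_i(x)\,p_i(z)\ge\alpha_k .$$

Totality is essential. Reading one random bit distinguishes $0^n$ from $1^n$, and the sum is then $1/n$.

**Proof.** Call the sum $\alpha$. Put $w_i=3p_i(x)$ if $x_i\ne z_i$, and $w_i=0$ otherwise. Then $\sum_iw_i\le6k$.

For $t>0$, let $\mu_t$ be the product distribution on inputs $y$ with $\Pr[y_i=z_i]=e^{-tw_i}$. As $t$ grows, $y$ moves from $z$ towards $x$. Define
$$A=\{y:f(y)=f(z)\},\qquad F(t)=\mu_t(A),\qquad G(t)=-\ln F(t).$$
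Since $\mu_t(z)>0$, the function $G$ is finite, nonnegative and smooth. The three claims below control $G$ for large $t$, for small $t$, and in between.

**Claim 1** $G(t)\ge t-n\ln2$.

**Proof.** Let $y\in A$ have positive probability. It agrees with $x$ wherever $z$ does. So it differs from $x$ exactly at the indices $i$ with $y_i=z_i\ne x_i$. By Lemma 3.1,
$$\sum_{i:\,y_i=z_i}w_i=3\sum_{i:\,y_i\ne x_i}p_i(x)\ge1 .$$
Hence $\mu_t(y)\le e^{-t}$, and $F(t)\le2^ne^{-t}$. □

**Claim 2** $1-F(t)\le9t\alpha$.

**Proof.** By Lemma 3.1, each $y\notin A$ has $\sum_{i:\,y_i\ne z_i}p_i(z)\ge1/3$. The expectation of this sum under $\mu_t$ is at most $\sum_itw_ip_i(z)\le3t\alpha$. Apply Markov's inequality. □

**Claim 3** *For every integer $j\ge1$,*
$$\bigl(1-(2/3)^j\bigr)\,t\,G'(t)\le G(t)+jk\ln(1+6kt).$$

**Proof.** We differentiate as in the Margulis–Russo formula. The probability of $A$ is a multilinear polynomial in the numbers $a_i=e^{-tw_i}$, and $da_i/dt=-w_ia_i$. For $w_i>0$,
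$$a_i\frac{\partial F}{\partial a_i}=a_i\bigl(\Pr[A\mid y_i=z_i]-\Pr[A\mid y_i\ne z_i]\bigr)\le\Pr[\,y_i=z_i,\ y\in A,\ y^i\notin A\,].$$
Let $S(y)$ be the sum of $tw_i$ over the indices $i$ that are sensitive at $y$ and have $y_i=z_i$. Multiplying by $tw_i/F(t)$ and summing over $i$, we get
$$t\,G'(t)\le\mathbb E_{\mu_t}[S(y)\mid A].\tag{1}$$

Draw $j$ trees independently from $\mathcal R$, and let $T$ run them one after the other. By Lemma 4.1, $T$ has rank at most $jk$. By Lemma 3.1, it reads each sensitive index of a given $y$ with probability at least $1-(2/3)^j$. So, taking $u_i=tw_i$ in Lemma 4.2, we have for every $y$
$$\bigl(1-(2/3)^j\bigr)S(y)\le\mathbb E_T\,X_T(y).\tag{2}$$
For each fixed $T$, Jensen's inequality and Lemma 4.2 give
$$\mathbb E_{\mu_t}[X_T\mid A]\le\ln\mathbb E_{\mu_t}[e^{X_T}\mid A]\le\ln\frac{(1+6kt)^{jk}}{F(t)}.\tag{3}$$
The claim follows from (1), (2) and (3). □

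Suppose now that $\alpha<\alpha_k$. Put
$$g(t)=G(t)/t,\qquad t_0=4000\,k\ln k,\qquad \Lambda=\ln(1+6kt_0).$$
We have $1+6kt_0\le2^{15}k^3\le k^{18}$, so $1\le\Lambda\le18\ln k$.

Claim 2 gives $F(t_0)\ge1/2$, and hence $g(t_0)<1/12$. By Claim 1, $g(t)>2/3$ for large $t$. Let $t^*>t_0$ be the first point after $t_0$ at which $g$ equals $2/3$. On $[t_0,t^*]$ we have $G(t)\le t$.

For $h=0,1,2,\dots$ let $I_h=[2^ht_0,2^{h+1}t_0]\cap[t_0,t^*]$. On $I_h$ we use Claim 3 with $j=2h+8$. Then $\varepsilon=(2/3)^j\le2^{-h-4}$, and
$$\ln(1+6kt)\le\Lambda+h+1\le(h+2)\Lambda .$$
Since $1/(1-\varepsilon)\le1+2\varepsilon\le2$, we obtain
$$g'(t)=\frac{tG'(t)-G(t)}{t^2}\le\frac{2\varepsilon}{t}+\frac{2jk(h+2)\Lambda}{t^2}.$$
The integral of the right side over $I_h$ is at most
$$2^{-h-3}+\frac{(2h+8)(h+2)}{2^h}\cdot\frac{k\Lambda}{t_0}.$$
As $\sum_{h\ge0}(2h+8)(h+2)2^{-h}=68$, it follows that
$$g(t^*)\le g(t_0)+\frac14+\frac{68\cdot18}{4000}<\frac1{12}+\frac14+\frac13=\frac23 .$$
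This contradicts the choice of $t^*$. □

### 5.2 Randomized trees of small rank define deterministic trees of small rank

**Theorem 2** *Let $k\ge2$ and $n\ge2$. Let the total function $f$ of $n$ variables be computed by a randomized tree $\mathcal R$ of rank at most $k$, whose trees have $s$ leaves on average. Then*
$$r(f)\le1+4\cdot10^6\,k^2\lceil\log k\rceil\ln s .$$
*In particular $r(f)=O(k^3\log k\,\log n)$.*

The second bound follows from the first, because $s\le(n+1)^k$ by Lemma 4.1.

The construction keeps a weight on every leaf of every tree of $\mathcal R$. If some answer to some test would eliminate a noticeable part of the weight, we make that test and mark that answer. Otherwise every untested variable occurs in leaves of small total weight. We then take an input $x$ with short runs, record $f(x)$ as a vote, and favour the leaves that overlap the runs on $x$. This adds little to the total weight. By Theorem 1, however, it favours the leaves of *every* input on which the vote is wrong.

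We now fix the notation. Put
$$\delta=\frac1{4\cdot10^6\,k^2\lceil\log k\rceil},\qquad\text{so that}\qquad\delta\le\frac{\alpha_k}{32k}.$$
Leaves of different trees are regarded as distinct. For a leaf $\lambda$, let $\pi(\lambda)$ be the probability of its tree. Let $\lambda_T(z)$ be the leaf of $T$ reached by $z$.

Given a partial assignment $\sigma$, a leaf is *alive* if its path is consistent with $\sigma$, and an index is *free* if $\sigma$ does not assign it. For positive weights $\omega$ on the leaves, put
$$\Phi(\sigma,\omega)=\sum_{\lambda\text{ alive}}\pi(\lambda)\,\omega(\lambda).$$

In the following procedure $B$ is the sequence of votes. The first call has $\sigma$ and $B$ empty and all weights equal to 1, so that $\Phi=s$.

*Single-tree*$(\sigma,\omega,B)$

1. **If** $\Phi(\sigma,\omega)<1$, **return** the constant that is most frequent in $B$.
2. **Else if** there are a free $i$ and a bit $a$ with $\Phi(\sigma\cup\{v_i=a\},\omega)\le(1-\delta)\Phi(\sigma,\omega)$, **return** the tree that tests $v_i$ and has the subtrees *Single-tree*$(\sigma\cup\{v_i=b\},\omega,B)$ for $b=0,1$. Mark the edge $v_i=a$.
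3. **Else** choose an input $x$ extending $\sigma$ with $\sum_{i\text{ free}}p_i(x)\le2k$. For each alive $\lambda$ put
$$q(\lambda)=\frac1{2k}\sum\{p_i(x):\ i\text{ is free and is tested on the path to }\lambda\},$$
$$\omega'(\lambda)=(1-3\delta)\,(1+q(\lambda))\,\omega(\lambda).$$
Let $B'$ be $B$ followed by $f(x)$, and **return** *Single-tree*$(\sigma,\omega',B')$.

**Proof of Theorem 2.** Restricting all trees of $\mathcal R$ by $\sigma$ gives a randomized tree $\mathcal R_\sigma$ of rank at most $k$. It computes the restriction of $f$, which is a total function of the free variables. For free $i$ and inputs extending $\sigma$, it has the same probabilities $p_i$ as $\mathcal R$. By Lemma 4.1(4) and averaging, the input $x$ of step 3 exists. Note also that $0\le q(\lambda)\le1$.

**Claim 4** *In step 3, $\Phi(\sigma,\omega')\le(1-\delta)\Phi(\sigma,\omega)$.*

**Proof.** Write $\Phi=\Phi(\sigma,\omega)$ and let $i$ be free. An alive leaf whose path tests $v_i$ is eliminated by one of the two answers. Since step 2 does not apply, these leaves contribute at most $2\delta\Phi$ to $\Phi$. Therefore
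$$\sum_{\lambda\text{ alive}}\pi(\lambda)\omega(\lambda)q(\lambda)\le\sum_{i\text{ free}}\frac{p_i(x)}{2k}\cdot2\delta\Phi\le2\delta\Phi .$$
So $\Phi(\sigma,\omega')\le(1-3\delta)(1+2\delta)\Phi\le(1-\delta)\Phi$. □

Along a branch of the recursion, each marked edge and each vote multiplies $\Phi$ by at most $1-\delta$. An unmarked edge does not increase $\Phi$. The branch stops as soon as $\Phi<1$, so it contains at most $1+(\ln s)/\delta$ marked edges and votes in all. It also contains at most $n$ tests.

Hence the procedure terminates, and its output is a reduced tree of rank at most $1+(\ln s)/\delta$. It remains to show that this tree computes $f$.

**Claim 5** *Consider a call $(\sigma,\omega,B)$ and an input $z$ extending $\sigma$. Let $b_{=}$ votes of $B$ be equal to $f(z)$, and let $b_{\ne}$ be different from it. Then*
$$\mathbb E_{T\sim\mathcal R}\ln\omega(\lambda_T(z))\ge4\delta\,(b_{\ne}-b_{=}).$$

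**Proof.** By induction along the recursion.

**Basis:** In the first call both sides are 0.

**Step:** Step 2 changes neither side, so consider step 3. All the leaves $\lambda_T(z)$ are alive. We use $\ln(1-3\delta)\ge-4\delta$, which holds because $\delta\le1/12$, and $\ln(1+q)\ge q/2$ for $0\le q\le1$. The change in the left side is then at least
$$-4\delta+\frac12\,\mathbb E_T\,q(\lambda_T(z))=-4\delta+\frac1{4k}\sum_{i\text{ free}}p_i(x)p_i(z).$$
This is always at least $-4\delta$, which suffices when $f(x)=f(z)$. When $f(x)\ne f(z)$, Theorem 1 applied to $\mathcal R_\sigma$ shows that it is at least $-4\delta+\alpha_k/(4k)\ge4\delta$. □

Let $z$ reach a leaf of the output, returned by the call $(\sigma,\omega,B)$. By Jensen's inequality and Claim 5,
$$1>\Phi(\sigma,\omega)\ge\mathbb E_T\,\omega(\lambda_T(z))\ge e^{4\delta(b_{\ne}-b_{=})}.$$
So $b_{=}>b_{\ne}$, and the leaf is labelled $f(z)$. □

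**Remark 1** *If the error is one-sided, then $r(f)=O(k^2\log n)$.*

**Proof.** Let $f(z)=1$ and $f(x)=0$. With probability at least $2/3$, the path of $T$ on $z$ ends in a 1 and is therefore a certificate. Overwriting $x$ with this certificate changes the value of $f$. By Lemma 3.1, the numbers $p_i(x)$ along the path then add up to at least $1/3$. Hence $\sum_ip_i(x)p_i(z)\ge2/9$.

This bound is symmetric in $x$ and $z$, and it also holds for every $\mathcal R_\sigma$. So the proof above works with $\delta=1/(144k)$. □

### 5.3 Complexity and consequences

Suppose that $\mathcal R$ is given as a list of trees with rational probabilities. We may assume $k\le n$. The value $f(x)$ is the weighted majority of the values $T(x)$.

The sum $\sum_{i\text{ free}}p_i(x)$ is an explicit linear combination of the terms of the leaves. Its average over any subcube can therefore be computed, and the $x$ of step 3 is found by the method of conditional expectations. Each weight is a product of polynomially many rationals of polynomial length.

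Thus *Single-tree* takes time polynomial in $n$ and the length of $\mathcal R$ for each node it outputs. It never has to decide whether a subfunction is constant. By Lemma 4.1 the output has $n^{O(k^3\log k\,\log n)}$ leaves.

**Corollary 5.1** *Let $k\ge2$ and let $f$ be total. Suppose that for every distribution on inputs some tree-like list of rank at most $k$ agrees with $f$ with probability at least $2/3$. Then $f$ is computed exactly by a tree-like list of rank $O(k^3\log k\,\log n)$.*

**Proof.** By the minimax theorem, the hypothesis says that $rr(f)\le k$. Apply Theorem 2 and the equivalence of [G]. □

The next bound was previously known in the form $k^4(\log n)^{O(1)}$ [CDMRS].

**Corollary 5.2** *Suppose that a randomized algorithm computes the total function $f$ with error $1/3$ by asking at most $k\ge2$ queries, each of them the value of a term. Then a deterministic algorithm computes $f$ with $O(k^3\log k\,\log^2n)$ such queries.*

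**Proof.** A term has rank at most 1, so $rr(f)\le k$. Hence $\log size(f)=O(k^3\log k\,\log^2n)$.

It is standard that a tree with $S$ leaves can be evaluated with $O(\log S)$ term queries. One repeatedly asks whether the input reaches a node that has between one third and two thirds of the remaining candidate leaves below it. □

## 6 Limits of derandomization

### 6.1 The factor $\log n$ is necessary

**Theorem 3** *For $h\ge2$, the total function $f_h$ of Example 1 has at most $2^{9h}$ variables, and*
$$rr(f_h)\le2,\qquad r(f_h)\ge dl(f_h)\ge2h+1,\qquad size(f_h)\ge2^{h^2-1}.$$

**Proof.** The number of variables is $6h\binom{6h}{2h}\le2^{9h}$. The bound on $rr$ was shown in Section 3.

**Claim 6** *Let $t$ be a certificate for the value 0 whose positive literals occupy exactly $2h-j$ rows, with $j\ge0$. Then $t$ has at least $\binom{4h+j}{j}$ negative literals.*

**Proof.** There are $\binom{4h+j}{j}$ columns $J$ that contain all these rows. The term $t$ must contradict $t_J$ for each of them. Now $t_J$ mentions only rows outside $J$, where $t$ has only negative literals. The positive literals of $t_J$ all lie in column $J$. So $t$ has a negative literal in each of these columns. □

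Since $\binom{4h+j}{j}\ge j+1$, such a certificate has length at least $2h+1$. The same is clear if its positive literals occupy more than $2h$ rows. A certificate for the value 1 has at least $4h$ positive literals, as one sees by completing it with zeros. Hence $dl(f_h)\ge2h+1$, and Blum's theorem gives the bound on the rank.

For the size, let each bit be 1 independently with probability $2^{-h}$. Then
$$\Pr[f_h=1]\le2^{6h}\,2^{-4h^2}\le1/2.$$
Consider a certificate for the value 0. If its positive literals occupy more than $h$ rows, it has probability at most $2^{-h^2}$. Otherwise, by Claim 6, it has at least $\binom{5h}{h}\ge5^h$ negative literals, and its probability is at most $e^{-(5/2)^h}\le2^{-h^2}$. So a tree for $f_h$ has at least $2^{h^2-1}$ leaves labelled 0. □

In particular, rank is not bounded by any function of randomized rank alone. Taking $h=\lfloor(\log n)/9\rfloor$, adding dummy variables, and using Theorem 2, we obtain the following.

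**Corollary 6.1** *Fix $k\ge2$. Among the total functions of $n$ variables with $rr(f)\le k$, the maximum of $r(f)$ and the maximum of $dl(f)$ are both $\Theta(\log n)$. The maximum of $size(f)$ is $n^{\Theta(\log n)}$.*

The factor $\log n$ also has to multiply the power of $k$.

**Proposition 6.1** *For infinitely many $k$, and all $n$ large enough in terms of $k$, there is a total function $f$ of $n$ variables with $rr(f)\le k$ and $r(f)\ge k^2\log n/(\log k)^{O(1)}$.*

**Proof.** By [ABB], there are total functions $P$ with arbitrarily large randomized depth $R$ and with deterministic depth $D\ge R^2/(\log R)^{O(1)}$. Let $f$ be $P$ applied to disjoint copies of $f_h$. For large $n$ we can take $h=\Omega(\log n)$.

Each query to a copy of $f_h$ can be answered with error $1/R^{2}$ by $O(\log R)$ runs of Example 1. So $rr(f)\le k$ for some $k=\Theta(R\log R)$.

The composition theorem of [DM, Theorem 6.6] states that, for nonconstant functions, the rank of a composition is at least the depth of the outer function times one less than the rank of the inner one. Hence $r(f)\ge D\,(r(f_h)-1)\ge2hD$. □

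### 6.2 The tree-like shape is necessary

**Theorem 4** *For $m=3^d\ge3$, the total function $g_m$ of Example 2 has $n=m(m-1)/2$ variables and is computed by a randomized 3-decision list with one-sided error. Nevertheless $dl(g_m)>\sqrt m\ge n^{1/4}$.*

**Proof.** The randomized list was given in Section 3. Let $t$ be a satisfiable term of length at most $\sqrt m$. We show that it is not a certificate.

Complete $t$ with zeros. The resulting matrix has at most $\sqrt m<2m/3$ nonzero rows. So no column is elected, and $g_m=0$.

On the other hand, $t$ mentions at most $\sqrt m$ rows. The pairs of these rows determine at most $(m-\sqrt m)/2<(m-1)/2$ directions. So there is a direction $c$ in which no line contains two of them. Complete $t$ so that every row it does not mention equals $e_c$. Then $c$ is elected, and $g_m=1$. □

## 7 Comparing the two kinds of lists and conclusions

For total functions and fixed $k\ge3$, the results compare as follows:

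- a randomized tree-like list of rank $k$ is always equivalent to a single tree-like list of rank $O(\log n)$, and hence to an $O(\log n)$-decision list;
- this bound cannot be lowered, even if the deterministic list is allowed an arbitrary shape;
- a randomized $k$-decision list of arbitrary shape may need deterministic terms of length $n^{\Omega(1)}$.

The upper bound uses the fact that a tree reads a definite set of variables on each input, and that this set determines its output. The first true term of a general list need not determine the output, which also depends on all the earlier terms being false.

The following questions remain open.

1. What is the infimum of the exponents $c$ such that $r(f)=O(rr(f)^c\log n)$ for all total $f$? It lies between 2 and 3, by Proposition 6.1 and Theorem 2. Can the shrinkage method of [K] bring it below 3?
2. For a total function of bounded randomized rank, can the rank still be $\Omega(\log n)$ if the randomized tree never errs, but may give up with probability $1/3$?
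3. Functions of bounded rank are PAC learnable in polynomial time [EH]. For bounded randomized rank, Theorem 2 and the same algorithm give time $n^{O(\log n)}$, at constant accuracy and confidence. By Theorem 3 the target may have no tree of polynomial size. Is learning in polynomial time still possible?

## References

[A] S. Aaronson. *Quantum certificate complexity.* Journal of Computer and System Sciences **74** (2008).

[ABB] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, J. Smotrovs. *Separations in query complexity based on pointer functions.* Journal of the ACM **64** (2017), article 32.

[ABK] S. Aaronson, S. Ben-David, R. Kothari. *Separations in query complexity using cheat sheets.* STOC 2016.

[AIK] A. Ambainis, J. Iraids, M. Kokainis. *Near-optimal separations of certificate complexity from randomized and quantum query complexity.* arXiv:2609.11664 (2026).

[BK] S. Ben-David, R. Kothari. *Randomized query complexity can beat certificate complexity.* arXiv:2609.15063 (2026).

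[Bl] A. Blum. *Rank-r decision trees are a subclass of r-decision lists.* Information Processing Letters **42** (1992), 183–185.

[CDMRS] A. Chattopadhyay, Y. Dahiya, N. S. Mande, J. Radhakrishnan, S. Sanyal. *Randomized versus deterministic decision tree size.* STOC 2023; ECCC TR22-185.

[CMP] A. Cornelissen, N. S. Mande, S. Patro. *Improved quantum query upper bounds based on classical decision trees.* FSTTCS 2022; arXiv:2203.02968.

[DM] Y. Dahiya, M. Mahajan. *On (simple) decision tree rank.* arXiv:2209.12877 (2022).

[EH] A. Ehrenfeucht, D. Haussler. *Learning decision trees from random examples.* Information and Computation **82** (1989), 231–246.

[G] N. Galesi. *A syntactic characterization of bounded-rank decision trees in terms of decision lists.* Universitat Politècnica de Catalunya, 1996.

[GJK] D. Gavinsky, R. Jain, H. Klauck, S. Kundu, T. Lee, M. Santha, S. Sanyal, J. Vihrovs. *Quadratically tight relations for randomized query complexity.* arXiv:1708.00822 (2017).

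[K] R. Kothari. *Deterministic vs. randomized query complexity.* arXiv:2612.04325 (2026).

[KKWY] R. Kothari, M. Kovacs-Deak, D. Wang, R. Z. Yang. *Rational degree is polynomially related to degree.* arXiv:2601.08727 (2026).

[KT] R. Kulkarni, A. Tal. *On fractional block sensitivity.* Chicago Journal of Theoretical Computer Science (2016).

[L] N. Littlestone. *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.* Machine Learning **2** (1988), 285–318.

[N] N. Nisan. *CREW PRAMs and decision trees.* SIAM Journal on Computing **20** (1991), 999–1007.

[R] R. L. Rivest. *Learning decision lists.* Machine Learning **2** (1987).
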